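# Order-optimal low rank lower bounds and an approximation algorithm for concave binary quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract** A standard lower bound for the minimum of $x^TQx$ over $\{-1,1\}^n$ splits $Q$ into a part of rank at most $k$, which is optimized exactly, and a tail, which is bounded by semidefinite programming. We study such bounds for negative semidefinite $Q$, a form that every instance takes after a diagonal shift. With the best splitting, the worst case ratio of the optimum to the bound is $2/\pi+\Theta(n^{-1/3}+\sqrt{k/n})$, and a splitting that attains this order can be constructed in polynomial time. Splitting along eigenvectors achieves at most $2/\pi+O(n^{-1/3}+k/n)$. Allowing any number of negative semidefinite parts of rank $k\ge1$ increases the gain over $2/\pi$ by at most a factor $O(\sqrt{\log(en/k)})$. For the same class of instances, we give a randomized $(2/\pi+\varepsilon)$-approximation algorithm with running time $2^{O(\varepsilon^3n)}n^{O(1)}$.

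**Keywords** Quadratic integer programming · Lower bound · Low rank decomposition · Semidefinite relaxation · Approximation algorithm

## 1 Introduction

We study lower bounds and approximate solutions for the problem

$$\gamma(Q)=\min\ \{x^TQx:\ x\in\{-1,1\}^n\},\tag{QIP}$$

where $Q$ is real and symmetric. A diagonal shift of $Q$ changes the objective by a constant, so we work with the concave form $Q\preceq0$.

Two tools for (QIP) are classical. The first is the semidefinite lower bound $d(Q)$. Nesterov [19] proved that $\gamma(Q)/d(Q)\ge2/\pi$. This was refined to $2/\pi+\Omega(1/n)$ in [4] and to $2/\pi+\Omega(n^{-1/2})$ in [7,12]. Any constant improvement of the approximation ratio $2/\pi$ is NP-hard [5]. The second tool is enumeration of the vertices of a zonotope, which solves concave instances of rank $k$ exactly in time $n^{O(k)}$ [1,6].

Malik et al. [18] and Halikias et al. [11] used the second tool to strengthen the first, extracting a low rank problem from the extreme eigenvectors. Lu, Wang and Xing [17] retained the tail of the spectral decomposition and estimated it by a semidefinite program. Their bound has the form

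$$\gamma(P)+d(Q-P),\qquad P\preceq0,\quad \operatorname{rank}P\le k.\tag{1}$$

These spectral bounds are exact at $k=n-1$. For smaller $k$, the error estimates in [17] depend on the eigenvalues of the instance, as do the later guarantees based on higher eigenvalues [3,9]. This leaves two questions. How much of the semidefinite gap does an exact computation of rank $k$ remove in the worst case? And are eigenvectors the right way to choose $P$?

We answer both. Let $\rho(n,k)$ be the worst case, over $Q\preceq0$, of the ratio of $\gamma(Q)$ to the best bound (1). Our main result (Theorems 3 and 5) is that, uniformly for $0\le k\le n$,

$$\rho(n,k)=\frac2\pi+\Theta\Big(n^{-1/3}+\sqrt{k/n}\Big).\tag{2}$$

The splitting we use is obtained from the nearly optimal solutions of the semidefinite relaxation. The eigenvector splitting has worst case ratio at most $2/\pi+O(n^{-1/3}+k/n)$ (Theorem 7). Thus, for a ratio $2/\pi+\varepsilon$ with $\varepsilon$ above a constant multiple of $n^{-1/3}$, rank $\Theta(\varepsilon^2n)$ is necessary and sufficient, while eigenvectors need rank $\Omega(\varepsilon n)$.

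It is suggested in [17] that other estimates of the tail could improve the bound. A natural choice is to split the tail again, as often as desired. The resulting bound incorporates every valid inequality on at most $k$ variables. We show that it improves the gain in (2) by at most a factor $O(\sqrt{\log(en/k)})$ (Theorem 6).

Good solutions can be found faster than the rank $\varepsilon^2n$ would suggest. For $Q\preceq0$ we give a randomized $(2/\pi+\varepsilon)$-approximation algorithm with running time $2^{O(\varepsilon^3n)}n^{O(1)}$ (Theorem 4). No assumption on the decay of the eigenvalues is needed.

The proofs rest on a dichotomy. Either all nearly optimal semidefinite solutions are concentrated on one subspace of dimension $k$, which then supplies $P$, or one of them is spread over more dimensions and can be rounded with a gain of order $\sqrt{k/n}$. Several ingredients have earlier sources. Adapting a second random step to the curvature found after a first one is in the spirit of Subag's algorithm for spin glasses [20]. Controlling a tensor by all its flattenings is familiar from noncommutative Khintchine inequalities [10]. Guessing a direction weakly correlated with an optimum is used, for example, by Khot and Naor [14]. Our worst case instances are the usual random ones [2,8], and part of their analysis uses Krivine's sine transform [15].

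Section 2 sets up the decomposition and the dichotomy, and Sect. 3 develops the rounding. The lower bound is constructed in Sect. 4 and the approximation algorithm in Sect. 5. Section 6 gives the matching examples.

## 2 Low rank decomposition

Throughout, $c$ and $C$ are positive constants that may change from line to line. They are absolute unless a dependence is indicated. The norm $\|\cdot\|$ is the Euclidean norm or the operator norm, and $\operatorname{sgn}0=1$. We use real arithmetic. As is customary, semidefinite and determinant maximization programs count as solvable in polynomial time, and their arbitrarily small errors are ignored.

For a symmetric matrix $A$, the semidefinite bound is

$$d(A)=\min\{\langle A,X\rangle: X\succeq0,\ X_{ii}=1\}=\max\Big\{\sum_i\mu_i: A-\operatorname{Diag}(\mu)\succeq0\Big\}.\tag{3}$$

Since $d(A)\le\gamma(A)$, every symmetric $P$ satisfies $\gamma(P)+d(Q-P)\le\gamma(Q)$. Define

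$$\beta_k(Q)=\sup_{P\preceq0,\ \operatorname{rank}P\le k}\{\gamma(P)+d(Q-P)\},\qquad \rho(n,k)=\inf_{Q\preceq0,\ Q\ne0}\frac{\gamma(Q)}{\beta_k(Q)}.$$

Both terms of the ratio are negative, and the ratio is at most $1$.

*Remark* For an arbitrary symmetric $Q$, let $\bar d=-d(-Q)$ be the semidefinite upper bound on $x^TQx$. By (3) there is a vector $\mu$ with $Q-\operatorname{Diag}(\mu)\preceq0$ and $\sum_i\mu_i=\bar d$. Hence our guarantees apply to every instance of (QIP) if values are measured from $\bar d$. For example, $\bar d-\gamma(Q)\ge\rho(n,k)(\bar d-\beta_k(Q))$.

Write $Q=-F^TF$, where $F$ has columns $f_1,\dots,f_n\in\mathbb R^p$ and $p\le n$. The support function of the zonotope $F[-1,1]^n$ is $h(y)=\sum_i|f_i^Ty|$, and therefore

$$-\gamma(Q)=\max_x\|Fx\|^2=R^2,\qquad R=\max_{\|y\|=1}h(y).$$

Until the end of Sect. 5 we normalize $d(Q)=-1$. We also delete zero columns, which only strengthens the estimates. By (3) there are $w_i>0$ with $F^TF\preceq\operatorname{Diag}(w)$ and $\sum_iw_i=1$. Equivalently,

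$$\Gamma:=\sum_i\frac{f_if_i^T}{w_i}\preceq I.$$

For a $p\times p$ matrix $M\succeq0$ of trace one, write

$$M^{1/2}f_i=\sigma_iv_i,\qquad \sigma_i\ge0,\quad\|v_i\|=1,\qquad s(M)=\sum_i\sigma_i.$$

The function $s$ is concave, so the set

$$\mathcal K_\eta=\{M\succeq0:\ \operatorname{tr}M=1,\ s(M)\ge1-\eta\},\qquad 0\le\eta<1,$$

is convex and compact. It represents the nearly optimal semidefinite solutions.

**Lemma 1** *(a) If $X$ is feasible in (3) and $t=\operatorname{tr}(FXF^T)>0$, then $s(FXF^T/t)\ge\sqrt t$. In particular, $\mathcal K_0\neq\emptyset$.*

*(b) If $y$ is a random vector with $\mathbb E\|y\|^2=1$, then $x=\operatorname{sgn}(F^Ty)$ satisfies $\mathbb E\|Fx\|^2\ge(\mathbb Eh(y))^2$.*

*Proof* Write $X=ZZ^T$, where $Z$ has unit rows $z_i^T$, and put $Y=FZ/\sqrt t$. Then $\sqrt t=\sum_if_i^TYz_i\le\sum_i\|Y^Tf_i\|=s(YY^T)$. Part (b) follows from $h(y)=y^TFx$ and the Cauchy–Schwarz inequality. □

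Taking $y\sim N(0,M)$ with $M\in\mathcal K_0$ gives Nesterov's estimate $\mathbb E\|Fx\|^2\ge2/\pi$. We call this hyperplane rounding.

**Lemma 2** *Let $M\in\mathcal K_\eta$ and $0<\alpha\le1/2$. Then $s(M)\le1$ and $\langle I-\Gamma,M\rangle\le2\eta$. Over the indices with $|\sigma_i-w_i|>\alpha w_i$, each of the quantities $w_i$, $\sigma_i$ and $\sigma_i^2/w_i$ sums to at most $5\eta/\alpha^2$.*

*Proof* The first two claims follow from $s(M)^2\le\sum_i\sigma_i^2/w_i=\langle\Gamma,M\rangle\le1$. This also gives

$$\sum_i(\sigma_i-w_i)^2/w_i\le2-2s(M)\le2\eta.$$

Hence the $w_i$ in question sum to at most $2\eta/\alpha^2$. Now use $\sigma_i^2/w_i\le2w_i+2(\sigma_i-w_i)^2/w_i$ and $2\sigma_i\le w_i+\sigma_i^2/w_i$. □

For real $k\ge1$ and $0<\theta<1$, call $M$ *$(k,\theta)$-spread* if $\operatorname{tr}\big(M(I+kM)^{-1}\big)\ge\theta$. To search for such a matrix, consider the convex program

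$$\max\ \{\log\det(I+kM):\ M\in\mathcal K_\eta\}.\tag{$\mathcal D_{k,\eta}$}$$

**Lemma 3** *Let $M$ solve $(\mathcal D_{k,\eta})$. Either $M$ is $(k,\theta)$-spread, or $\langle(I+kM)^{-1},M'\rangle<\theta$ for every $M'\in\mathcal K_\eta$.*

*Proof* The first order optimality condition is $\langle(I+kM)^{-1},M'-M\rangle\le0$ for all $M'\in\mathcal K_\eta$. □

## 3 Improved rounding

In this section we show that a spread solution can be rounded with a gain of order $\sqrt{k/n}$. We first express the available gain through tensors, and then construct a suitable tensor.

Let $S\in(\mathbb R^p)^{\otimes q}$. A *flattening* of $S$ is the matrix obtained by dividing its $q$ slots into a nonempty set of row slots and a nonempty set of column slots. Let $\|S\|_{\rm fl}$ be the largest operator norm of a flattening, and put $S(v)=\langle S,v^{\otimes q}\rangle$. The norm $\|S\|_{\rm fl}$ does not increase if $S$ is symmetrized or if an orthogonal projection is applied in every slot.

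**Lemma 4** *Suppose $\|S\|_{\rm fl},\|S'\|_{\rm fl}\le1$. Contract $S$ with $S'$ along at least one pair of slots, leaving at least one slot of each tensor free. The resulting tensor $\Omega$ has $\|\Omega\|_{\rm fl}\le1$.*

*Proof* Fix a flattening of $\Omega$. After interchanging the two tensors if necessary, $S$ has a row slot and $S'$ has a column slot. Let $A$ be the flattening of $S$ with the contracted slots added to its columns. Let $A'$ be the flattening of $S'$ with the contracted slots added to its rows. Up to the order of the indices, the flattening of $\Omega$ is $(A\otimes I)(I\otimes A')$. □

Given $M$, with its numbers $\sigma_i$ and unit vectors $v_i$, define

$$\nu_q=\max\Big\{\sum_i\sigma_iS(v_i):\ S\in(\mathbb R^p)^{\otimes q},\ \|S\|_{\rm fl}\le1\Big\}.$$

For fixed $q$ this is a semidefinite program of polynomial size.

**Theorem 1** *For every $M\succeq0$ of trace one, a random $x\in\{-1,1\}^n$ with*

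$$\mathbb E\|Fx\|^2\ge\Big(\sqrt{2/\pi}\,s(M)+c\max\{\nu_4,\nu_{20}\}\Big)^2$$

*can be sampled in polynomial time.*

*Proof* Choose $q\in\{4,20\}$ with the larger $\nu_q$. Let $S$ be a symmetric optimal tensor and put $m=q-2$. Write $S=\sum_jc_ju_j^{\otimes q}$ with unit vectors $u_j$ and real $c_j$. Let $H_m$ be the Hermite polynomial of degree $m$, normalized to have variance one. Take independent standard Gaussian vectors $g,g',g''$ in $\mathbb R^p$, and set

$$\Delta=\sum_jc_jH_m(u_j^Tg)\,u_ju_j^T .$$

This is the contraction of $S$ with the Hermite tensor of $g$, so it can be computed directly from $S$.

For unit vectors $u,u'$ we have $\mathbb EH_m(u^Tg)H_m(u'^Tg)=(u^Tu')^m$. Thus $\mathbb E\Delta=0$ and $B:=\mathbb E\Delta^2=AA^T\preceq I$, where $A$ is the flattening of $S$ with one row slot. For $|\tau|\le1/2$ define

$$z=g+(I+\tau\Delta)g'+(I-\tau^2B)^{1/2}g''.$$

Then $\mathbb Ezz^T=3I$.

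Fix a unit vector $v$, and put $\xi=v^Tg$, $a=v^T\Delta v$ and $b=\|\Delta v\|^2$. Given $g$, the variable $v^Tz$ is normal with mean $\xi$ and variance

$$V=2+2\tau a+\tau^2(b-\mathbb Eb)\ge1-\tau^2\ge3/4.$$

Let $\varphi_V$ be the density of $N(0,V)$, and let $\Phi(\xi,V)$ be the mean absolute value of $N(\xi,V)$. We have $\partial_V\Phi=\varphi_V(\xi)$, and $\partial_V^2\Phi\ge-1$ for $V\ge3/4$. Taylor's formula at $V=2$ gives

$$\mathbb E|v^Tz|\ge\sqrt{6/\pi}+2\tau\,\mathbb E[\varphi_2(\xi)a]+\tau^2\operatorname{Cov}(\varphi_2(\xi),b)-4\tau^2\mathbb Ea^2-\tau^4\operatorname{Var}b.\tag{4}$$

We evaluate the last four terms, writing $t_j=u_j^Tv$ and $U_{jl}=u_j^Tu_l$.

First, $\mathbb E[a\mid\xi]=S(v)H_m(\xi)$. Therefore $\mathbb E[\varphi_2(\xi)a]=\chi_mS(v)$, where

$$\chi_m=\mathbb E[\varphi_2(\xi)H_m(\xi)]=\varphi_3^{(m)}(0)/\sqrt{m!}.$$

This number is nonzero because $m$ is even.

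Second, $\mathbb Ea^2=\sum_{j,l}c_jc_lt_j^2t_l^2U_{jl}^m=\Omega(v)$. Here $\Omega$ is the tensor of order four obtained by contracting two copies of $S$ along $m$ slots. By Lemma 4, $\|\Omega\|_{\rm fl}\le1$.

Third, expand $\Delta v=\sum_{r=0}^mH_r(\xi)Z_r$. The vector $Z_r$ belongs to the Gaussian chaos of order $m-r$ in $g-\xi v$. The $Z_r$ are therefore independent of $\xi$ and mutually orthogonal, and $\mathbb E[b\mid\xi]=\sum_rH_r(\xi)^2\,\mathbb E\|Z_r\|^2$. Since $0\le\varphi_2\le1$ and $H_r'=\sqrt rH_{r-1}$,

$$\operatorname{Cov}(\varphi_2(\xi),b)\ge-\sum_{r\ge1}r\,\mathbb E\|Z_r\|^2=-\mathbb E\|\partial_\xi(\Delta v)\|^2=-m\,\Omega(v).$$

Fourth, the diagram formula for Hermite polynomials [13, Ch. 3] states that

$$\mathbb E\prod_{j=1}^4H_m(u_j^Tg)=\sum_{r_1+r_2+r_3=m}\binom{m}{r_1,r_2,r_3}^2(U_{12}U_{34})^{r_1}(U_{13}U_{24})^{r_2}(U_{14}U_{23})^{r_3}.$$

Apply it to the square of $b=\sum_{j,l}c_jc_lt_jt_lU_{jl}H_m(u_j^Tg)H_m(u_l^Tg)$. The term with $r_1=m$ gives $(\mathbb Eb)^2$. Every other term is its coefficient times $\Omega'(v)$, for a tensor $\Omega'$ of order four built from four copies of $S$. To form $\Omega'$, contract copies 1 and 2 along $r_1+1$ slots, do the same with copies 3 and 4, and then contract the two results along $2(r_2+r_3)>0$ slots. Lemma 4 gives $\|\Omega'\|_{\rm fl}\le1$. The coefficients are positive and sum to at most $9^m$.

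Now put $v=v_i$ in (4), multiply by $\sigma_i$ and add. All the error terms are controlled by the definition of $\nu_4$, so

$$\sum_i\sigma_i\mathbb E|v_i^Tz|\ge\sqrt{6/\pi}\,s(M)+2\tau\chi_m\nu_q-C\tau^2\nu_4.$$

Recall that $\nu_4\le\nu_q$. Choose $\tau$ with the sign of $\chi_m$ and with a sufficiently small constant modulus. The theorem follows from Lemma 1(b) with $y=M^{1/2}z/\sqrt3$. □

We next need a tensor of small flattening norm that is large on many given vectors. We start from a weighted sum of their powers and remove the large singular values of its flattenings with one or two row slots.

**Lemma 5** *For every $\vartheta\in(0,1)$ there are $c,L_0>0$ with the following property. Let $L\ge L_0$, and let $u_1,\dots,u_N\in\mathbb R^p$ satisfy*

$$\sum_lu_lu_l^T\preceq LI,\qquad \vartheta\le\|u_j\|^2\le1,\qquad \sum_l(u_j^Tu_l)^4\le\sqrt L\quad(1\le j\le N).$$

*Then there is a tensor $S$ of order $20$ with $\|S\|_{\rm fl}\le1$ such that*

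$$\frac1N\sum_jS(u_j)\ge cL^{-1/2},\qquad S(v)\ge-L^{-5/9}\quad\text{whenever }\|v\|\le1.$$

*Proof* For a family of vectors, put $\kappa(z_j)=\|\sum_jz_jz_j^T\|$, which is also the norm of its Gram matrix. It does not increase if the vectors are multiplied by numbers in $[0,1]$ or by a common orthogonal projection. We use the two inequalities

$$\Big\|\sum_jA_j\otimes y_jz_j^T\Big\|^2\le\max_j\|A_j\|^2\,\kappa(y_j)\kappa(z_j),\qquad \kappa(a_jz_j)\le\max_j\ a_j^2\sum_l|z_j^Tz_l|.\tag{5}$$

The first follows by factoring through the block diagonal matrix with blocks $A_j$. The second is the Schur test. Together with the hypotheses and Cauchy–Schwarz, it yields

$$\kappa(u_j^{\otimes r})\le L\quad(r\ge1),\qquad \kappa(u_j^{\otimes3})\le L^{3/4},\qquad \kappa(u_j^{\otimes r})\le L^{1/2}\quad(r\ge4).\tag{6}$$

*Step 1: a stable projection.* For an orthogonal projection $\Pi$, let

$$e_j(\Pi)=\sum_l(u_j^T\Pi u_l)^{20},\qquad \mathcal E(\Pi)=\frac1N\sum_j\sqrt{e_j(\Pi)}.$$

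Put $D=\vartheta N/(2L)$ and $e_0=(\vartheta/2)^{10}$. If $\operatorname{corank}\Pi\le D$, then $\sum_j\|(I-\Pi)u_j\|^2\le LD=\vartheta N/2$. By convexity, $\mathcal E(\Pi)\ge N^{-1}\sum_j\|\Pi u_j\|^{20}\ge e_0$.

Among the projections of corank at most $D$, choose $\Pi$ to maximize

$$e_0/\mathcal E(\Pi)-2\operatorname{corank}(\Pi)/D,$$

and write $\mathcal E=\mathcal E(\Pi)$. The value at the identity is positive, so $\operatorname{corank}\Pi<D/2$. By maximality, every projection $\Pi'\preceq\Pi$ satisfies

$$\operatorname{rank}(\Pi-\Pi')\le\frac{De_0}{2\mathcal E}\quad\Longrightarrow\quad\mathcal E(\Pi')\ge\frac{\mathcal E}2.\tag{7}$$

*Step 2: a nonnegative tensor.* Set

$$y_j=\Pi u_j,\qquad a_j=(1+e_j(\Pi))^{-1/2},\qquad T=\sum_ja_jy_j^{\otimes20}.$$

Hölder's inequality between the exponents $2$ and $20$ gives $\sum_l|y_j^Ty_l|^{20-r}\le L^{r/18}a_j^{-2}$. Hence

$$\kappa(a_jy_j^{\otimes(20-r)})\le L^{r/18}\qquad(0\le r\le18).\tag{8}$$

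By (5), (6) and (8), every flattening of $T$ with at least three slots on each side has norm at most $\sqrt L$. The case $r=0$ of (8) also gives $\|T\|_F^2\le N$.

Let $A$ be the flattening of $T$ with one row slot, and put

$$\Lambda=\frac{2\mathcal EN}{De_0}=\frac{4L\mathcal E}{\vartheta e_0}\ge L.$$

At most $N/\Lambda$ eigenvalues of $AA^T$ exceed $\Lambda$, and their eigenvectors lie in the range of $\Pi$. Remove their span from this range to obtain a projection $\Pi'$, to which (7) applies.

Put $T'=(\Pi')^{\otimes20}T$. Every flattening of $T'$ has norm at most $\sqrt\Lambda$, except possibly those with exactly two slots on one side. Moreover $T'(v)\ge0$ for all $v$. By Cauchy–Schwarz and (7),

$$\frac1N\sum_lT'(u_l)=\frac1N\sum_ja_je_j(\Pi')\ge\frac{\mathcal E(\Pi')^2}{N^{-1}\sum_ja_j^{-1}}\ge\frac{\mathcal E^2}{4(1+\mathcal E)}\ge\frac{e_0\mathcal E}{8}.\tag{9}$$

*Step 3: flattenings with two row slots.* Let $\mathcal T=\sum_ju_j^{\otimes2}(u_j^{\otimes2})^T$, and let $\Theta$ be its spectral projection for the eigenvalues above $L^{8/9}$. Regard $Y_j=\Theta u_j^{\otimes2}$ as a symmetric $p\times p$ matrix. Since $\Theta\preceq L^{-8/9}\mathcal T$,

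$$\|Y_j\|_F^2\le L^{-8/9}\sum_l(u_j^Tu_l)^4\le L^{-7/18}.\tag{10}$$

Take the partial trace over the second slot in $\Theta\mathcal T\Theta\preceq L^{-8/9}\mathcal T^2$ and use (6). This gives

$$\sum_jY_j^2\preceq L^{-8/9}\sum_{j,l}(u_j^Tu_l)^3u_ju_l^T\preceq L^{31/36}I.\tag{11}$$

Put $Z=\sum_ja_jY_j\otimes y_j^{\otimes18}$. We have $\kappa((I-\Theta)u_j^{\otimes2})\le L^{8/9}$. By (5) and (8), the flattening of $T-Z$ with row slots $\{1,2\}$ has squared norm at most $L^{8/9}L^{1/9}=L$.

For every other division of the slots into two sets, the flattening of $Z$ itself has squared norm at most $L$. To see this, suppose that the last $18$ slots are divided into $r$ and $18-r$, where $r\le9$.

- If $r\ge4$, then (5), (6) and (10) give the bound $L^{-7/18}L$.
- If $1\le r\le3$, then (5), (6), (8) and (10) give $L^{-7/18}\cdot L\cdot L^{5/18}$.
- If $r=0$, one side is slot 1 alone or slot 2 alone. The flattening is $\sum_jY_j\otimes(a_jy_j^{\otimes18})^T$ or its transpose. By (8) and (11), its squared norm is at most $\|\sum_jY_j^2\|\,\kappa(a_jy_j^{\otimes18})\le L^{35/36}$.

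*Step 4: the corrected tensor.* For each of the $190$ pairs $e$ of slots, let $Z^e$ be the copy of $Z$ with $Y_j$ in the slots $e$. Define

$$S_0=(\Pi')^{\otimes20}\Big(T-\sum_eZ^e\Big).$$

If one side of a flattening is a pair $e$, we estimate $T-Z^e$ as a single term. Otherwise we estimate $T'$ and each $Z^e$ separately. Steps 2 and 3 give $\|S_0\|_{\rm fl}\le191\sqrt\Lambda$.

Let $\|v\|\le1$ and $t_j=u_j^T\Pi'v$, so that $\sum_jt_j^2\le L$. Comparing $t^2$ with $L^{-1/8}$ shows that $t^{18}\le L^{1/8}t^{20}+L^{-1}t^2$. By (10),

$$|Z^e(\Pi'v)|\le L^{-7/36}\sum_ja_jt_j^{18}\le L^{-5/72}\big(T'(v)+1\big).$$

Thus $S_0(v)\ge(1-\omega)T'(v)-\omega$, where $\omega=190L^{-5/72}$. If $L_0$ is large enough, this gives $S_0(v)\ge-\omega$. With (9) and $\mathcal E\ge e_0$, it also gives $N^{-1}\sum_jS_0(u_j)\ge e_0\mathcal E/16$. The tensor $S=S_0/(191\sqrt\Lambda)$ has the required properties. □

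Combining this lemma with Theorem 1 settles the first alternative of Lemma 3.

**Theorem 2** *For every $\theta\in(0,1)$ there is $c_\theta\in(0,1)$ with the following property. Let $1\le k\le n$ and $0\le\eta\le c_\theta\sqrt{k/n}$. If $M\in\mathcal K_\eta$ is $(k,\theta)$-spread, then the rounding of Theorem 1 satisfies*

$$\mathbb E\|Fx\|^2\ge\frac2\pi+c_\theta\sqrt{k/n}.$$

*Proof* Constants in this proof may depend on $\theta$, and we take $c_\theta\le\theta/176$. Let $\Pi$ be the spectral projection of $M$ for the eigenvalues at most $2/(\theta k)$. The other eigenvalues contribute at most $\theta/2$ to $\operatorname{tr}(M(I+kM)^{-1})$, so $\operatorname{tr}(M\Pi)\ge\theta/2$. By Lemma 2,

$$\sum_i\frac{\sigma_i^2}{w_i}\|\Pi v_i\|^2=\langle\Gamma,M\Pi\rangle\ge\operatorname{tr}(M\Pi)-\langle I-\Gamma,M\rangle\ge\frac\theta2-2\eta.$$

The indices with $|\sigma_i-w_i|>w_i/2$ contribute at most $20\eta$ to this sum. Over the remaining indices we therefore have $\sum_i\sigma_i\|\Pi v_i\|^2\ge\theta/4$. Let $J$ consist of those remaining indices for which $\|\Pi v_i\|^2\ge\theta/8$. Then $\sum_{i\in J}\sigma_i\ge\theta/8$.

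Put $\sigma_0=\theta/(16n)$. Form a list $u_1,\dots,u_N$ that contains $\lfloor\sigma_i/\sigma_0\rfloor$ copies of $\Pi v_i$ for each $i\in J$. Then $N\ge n$ and

$$\sum_ju_ju_j^T\preceq\frac2{\sigma_0}\Pi M^{1/2}\Gamma M^{1/2}\Pi\preceq LI,\qquad L=\frac{64n}{\theta^2k}.$$

We claim that $\max\{\nu_4,\nu_{20}\}\ge cL^{-1/2}$. Let $r_j=\sum_l(u_j^Tu_l)^4$, so that $r_j\ge(\theta/8)^4$. By (5), the tensor $L^{-1}\sum_ju_j^{\otimes4}$ has flattening norm at most one. Its form is nonnegative, and hence

$$\nu_4\ge\sigma_0L^{-1}\sum_jr_j.$$

This proves the claim if at least half of the $r_j$ exceed $\sqrt L$. It also does so if $L<L_0$, where $L_0$ is the constant of Lemma 5 for $\vartheta=\theta/8$.

In the remaining case, apply Lemma 5 to the sublist with $r_j\le\sqrt L$, which has at least $n/2$ entries. Let $S$ be the resulting tensor. Each entry of the sublist accounts for weight $\sigma_0$, and the unused parts of the weights $\sigma_i$ are nonnegative and sum to at most one. Thus

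$$\nu_{20}\ge\sum_i\sigma_iS(\Pi v_i)\ge\frac{\sigma_0n}{2}\,cL^{-1/2}-L^{-5/9}.$$

After enlarging $L_0$, the claim follows.

Theorem 1 now gives $\mathbb E\|Fx\|^2\ge\big(\sqrt{2/\pi}(1-\eta)+c\sqrt{k/n}\big)^2$. It suffices to take $c_\theta\le c/3$. □

## 4 Improved lower bounds

In the second alternative of Lemma 3, one subspace carries most of every nearly optimal semidefinite solution. We move a small multiple of the corresponding part of $Q$ into the exact problem.

**Theorem 3** *Let $Q\preceq0$ be nonzero and let $0\le k\le n$. There is an algorithm that returns a matrix $P\preceq0$ of rank at most $k$, the lower bound $\beta=\gamma(P)+d(Q-P)$, and a random $x\in\{-1,1\}^n$ such that*

$$\frac{\gamma(Q)}{\beta}\ \ge\ \frac{\mathbb E[x^TQx]}{\beta}\ \ge\ \frac2\pi+c\Big(n^{-1/3}+\sqrt{k/n}\Big).$$

*It runs in polynomial time, apart from at most one exact solution of a concave instance of rank at most $k$. The outputs $P$ and $\beta$ are deterministic.*

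*Proof* Fix $\theta=1/20$.

*Case $k\ge n^{1/3}$.* It suffices to obtain a gain of order $\sqrt{k/n}$. Put $\eta=c_\theta\sqrt{k/n}$ and let $M$ solve $(\mathcal D_{k,\eta})$. If $M$ is $(k,\theta)$-spread, take $P=0$ and use Theorem 2.

Otherwise, let $\Pi$ be the spectral projection of $M$ for the eigenvalues at least $1/k$. Its rank is at most $k$, and $I-\Pi\preceq2(I+kM)^{-1}$. Lemma 3 gives

$$\langle\Pi,M'\rangle\ge0.9\qquad\text{for all }M'\in\mathcal K_\eta.\tag{12}$$

Set

$$P=-\eta F^T\Pi F.$$

Let $X$ be feasible in (3), and put $t=\operatorname{tr}(FXF^T)\le1$. Then

$$-\langle Q-P,X\rangle=t-\eta\langle\Pi,FXF^T\rangle.$$

If $t<1-\eta$, this is less than $1-\eta$. If $t\ge1-\eta$, then $FXF^T/t\in\mathcal K_\eta$ by Lemma 1(a), and (12) bounds the expression by $t(1-0.9\eta)$. Hence $d(Q-P)\ge-(1-0.9\eta)$.

Compute an exact minimizer $\tilde x$ of $x^TPx$. If $\|\Pi F\tilde x\|^2\le0.7$, then

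$$\gamma(P)+d(Q-P)\ge-(1-0.2\eta),$$

and hyperplane rounding gives a ratio of at least $(2/\pi)(1+0.2\eta)$. If $\|\Pi F\tilde x\|^2>0.7$, return $\tilde x$ and replace $P$ by $0$. The ratio then exceeds $0.7>2/\pi$.

*Case $k<n^{1/3}$.* It suffices to obtain a gain of order $n^{-1/3}$. Take $P=0$, $k_0=n^{1/3}$ and any $M\in\mathcal K_0$. If $M$ is $(k_0,\theta)$-spread, Theorem 2 applies.

Otherwise, the spectral projection $\Pi$ of $M$ for the eigenvalues at least $1/k_0$ has rank $r\le k_0$ and satisfies $\operatorname{tr}(M\Pi)\ge0.9$. Lemma 2 with $\eta=0$ gives $\sigma_i=w_i$ and

$$\sum_i\sigma_i\|\Pi v_i\|^2=\langle\Gamma,M\Pi\rangle=\operatorname{tr}(M\Pi).$$

The flattenings of the tensor $\Pi\otimes\Pi/r$ have norms $1$, $r^{-1/2}$ and $r^{-1}$. Therefore $\nu_4\ge r^{-1}\sum_i\sigma_i\|\Pi v_i\|^4\ge0.81/k_0$, and Theorem 1 completes the proof. □

## 5 Approximation algorithm

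To find a good solution, we need not search the whole subspace found in Sect. 4. A Gaussian vector with a weak correlation to an optimum is enough, provided that the relaxation is solved again after this vector is drawn.

Let $\zeta$ be a standard normal variable, and put $\phi(\xi)=\mathbb E\operatorname{sgn}(\xi+\zeta)$. Given $M$ and its vectors $v_i$, *two-stage rounding* proceeds as follows.

1. Draw a standard Gaussian vector $g$, and put $\xi_i=v_i^Tg$.
2. By semidefinite programming, find unit vectors $v_i'\in\mathbb R^n$ that maximize $\|\sum_i\phi'(\xi_i)f_iv_i'^T\|_F^2$.
3. Draw an independent standard Gaussian vector $g'$, and return $x_i=\operatorname{sgn}(\xi_i+v_i'^Tg')$.

**Lemma 6** *There are absolute constants $\theta,\varepsilon_0\in(0,1)$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $k\ge1$, and suppose $R\ge1-\varepsilon$. If $M$ solves $(\mathcal D_{k,\varepsilon})$ and is not $(k,\theta)$-spread, then two-stage rounding satisfies*

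$$\Pr\big(\|Fx\|^2\ge2/\pi+\varepsilon\big)\ge\varepsilon^2e^{-C\varepsilon k}.$$

*Proof* Let $\alpha>0$ be a small absolute constant, chosen at the end. The constants in $O(\cdot)$ do not depend on $\alpha$. Put $\theta=\alpha^2$, $\varepsilon_0=\alpha^5$ and $\delta=\varepsilon/\alpha^3\le\alpha^2$.

Choose a unit vector $y^*$ with $h(y^*)=R$. Write $f_i^Ty^*=x_i^*\sigma_i^*$, where $x_i^*=\pm1$ and $\sigma_i^*\ge0$. Then $y^*y^{*T}\in\mathcal K_\varepsilon$. Define

$$e=(I+kM)^{-1}y^*,\qquad t=kM^{1/2}e.$$

Lemma 3 gives $\|e\|^2\le y^{*T}(I+kM)^{-1}y^*\le\alpha^2$. Also $M^{1/2}t=y^*-e$ and $\|t\|^2\le k/4$.

We first analyze the rounding when $g$ has the shifted law $N(\sqrt\delta\,t,I)$. Given $g$, we have $\mathbb Ex_i=\phi(\xi_i)$ and $\mathbb E[x_ig']=\phi'(\xi_i)v_i'$. Apply Bessel's inequality with the orthonormal functions $1,g_1',g_2',\dots$. The vectors $x_i^*u$, for a fixed unit vector $u$, are feasible in step 2. Hence

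$$\mathbb E\big[\|Fx\|^2\mid g\big]\ge\Big\|\sum_i\phi(\xi_i)f_i\Big\|^2+\Big\|\sum_i\phi'(\xi_i)x_i^*f_i\Big\|^2.\tag{13}$$

Put $b_i=\sqrt\delta\,v_i^Tt$ and $\psi(b)=\mathbb E\phi(b+\zeta)$. Then $\psi(0)=0$ and $\psi'(b)=\pi^{-1/2}e^{-b^2/4}$. Apply Bessel's inequality again, now with the constant function and the coordinates of $g-\sqrt\delta\,t$. The expectation of the right side of (13) is at least

$$\Big\|\sum_i\psi(b_i)f_i\Big\|^2+\Big\|\sum_i\psi'(b_i)f_iv_i^T\Big\|_F^2+\Big\|\sum_i\psi'(b_i)x_i^*f_i\Big\|^2+\Big\|\sum_i\psi''(b_i)x_i^*f_iv_i^T\Big\|_F^2.$$

Pair the two vectors with $y^*$, and pair the two matrices with $M^{1/2}$, which has Frobenius norm one. We obtain $\mathbb E\|Fx\|^2\ge A_1^2+A_2^2+A_3^2+A_4^2$, where

$$A_1=\sum_i\sigma_i^*x_i^*\psi(b_i),\quad A_2=\sum_i\sigma_i\psi'(b_i),\quad A_3=\sum_i\sigma_i^*\psi'(b_i),\quad A_4=\sum_i\sigma_ix_i^*\psi''(b_i).$$

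Let $J$ be the set of indices for which both $\sigma_i$ and $\sigma_i^*$ are within $\alpha w_i$ of $w_i$. Apply Lemma 2 to $M$ and to $y^*y^{*T}$. Outside $J$, each of $w_i$, $\sigma_i$ and $\sigma_i^*$ sums to $O(\varepsilon/\alpha^2)=O(\alpha\delta)$. For $i\in J$ we have $v_i^Tt=(x_i^*\sigma_i^*-f_i^Te)/\sigma_i$, and so

$$\sum_{i\in J}w_i(v_i^Tt-x_i^*)^2=O(\alpha^2+e^T\Gamma e)=O(\alpha^2).$$

Consequently, both for $\omega_i=\sigma_i$ and for $\omega_i=\sigma_i^*$,

$$\sum_{i\in J}\omega_i\ge1-O(\alpha\delta),\qquad\sum_{i\in J}\omega_ix_i^*b_i=\sqrt\delta\,(1+O(\alpha)),\qquad\sum_{i\in J}\omega_ib_i^2=\delta\,(1+O(\alpha)).$$

The functions $\psi,\psi',\psi''$ are bounded. For all real $b$,

$$\sqrt\pi\,\psi(b)=b+O(b^2),\qquad\sqrt\pi\,\psi'(b)\ge1-b^2/4,\qquad\sqrt\pi\,\psi''(b)=-b/2+O(b^2).$$

Since $\sqrt\delta\le\alpha$, it follows that

$$\pi A_1^2\ge\delta-O(\alpha\delta),\qquad \pi A_2^2,\ \pi A_3^2\ge1-\frac\delta2-O(\alpha\delta),\qquad\pi A_4^2\ge\frac\delta4-O(\alpha\delta).$$

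For sufficiently small $\alpha$ we conclude that

$$\mathbb E\|Fx\|^2\ge\frac2\pi+\frac{\delta}{4\pi}-O(\alpha\delta)\ge\frac2\pi+2\varepsilon.$$

Because $\|Fx\|^2\le1$, the desired event has probability at least $\varepsilon$ under the shifted law. The density of that law with respect to the standard one has second moment $e^{\delta\|t\|^2}\le e^{\delta k/4}$. By Cauchy–Schwarz, the event has probability at least $\varepsilon^2e^{-\delta k/4}$ under the standard law. □

The spread case allows $k$ to be of order $\varepsilon^2n$, and Lemma 6 saves a further factor $\varepsilon$ in the exponent.

**Theorem 4** *There is a randomized algorithm that, given a nonzero $Q\preceq0$ and $0<\varepsilon\le1-2/\pi$, runs in time $2^{O(\varepsilon^3n)}n^{O(1)}$ and with probability at least $2/3$ returns $x\in\{-1,1\}^n$ with*

$$\frac{x^TQx}{\gamma(Q)}\ge\frac2\pi+\varepsilon.$$

*Proof* Take $\theta$ and $\varepsilon_0$ from Lemma 6. We may increase $\varepsilon$ to $n^{-1/3}$ if it is smaller. If $\varepsilon>\min\{\varepsilon_0,c_\theta/2\}$, complete enumeration is within the time bound. Otherwise put $k=\lceil4\varepsilon^2n/c_\theta^2\rceil\le n$ and let $M$ solve $(\mathcal D_{k,\varepsilon})$. There are three possibilities.

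- If $R<1-\varepsilon$, hyperplane rounding has expected ratio at least $(2/\pi)(1+2\varepsilon)$. It reaches the required ratio with probability at least $\varepsilon/4$.
- If $M$ is $(k,\theta)$-spread, Theorem 2 gives $\mathbb E\|Fx\|^2\ge2/\pi+2\varepsilon$. Since $R\le1$, this rounding succeeds with probability at least $\varepsilon$.
- In the remaining case, two-stage rounding succeeds with probability at least $\varepsilon^2e^{-C\varepsilon k}$.

Run each of the three roundings $O(\varepsilon^{-2}e^{C\varepsilon k})$ times and return the best point found. As $\varepsilon k=O(\varepsilon^3n+1)$, the running time is as claimed. □

## 6 Worst case examples

We now show that the order in Theorem 3 cannot be improved. The normalization $d(Q)=-1$ is dropped. Put $R_-=\min_{\|y\|=1}h(y)$. For a standard Gaussian vector $g$ in $\mathbb R^\ell$, Hölder's inequality and $\mathbb E\|g\|^4=\ell(\ell+2)$ give

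$$\frac{\ell^2}{\ell+2}\le(\mathbb E\|g\|)^2\le\ell.\tag{14}$$

*Example 1* Let $p\le n/10^4$, and let $f_1,\dots,f_n$ be independent uniform unit vectors in $\mathbb R^p$. Put $G=F^TF$ and $Q=-G$. For a unit vector $y$, let $\mu=\mathbb E|f_1^Ty|$. By (14), $2/\pi\le p\mu^2\le(2/\pi)(1+2/p)$. Each of the following holds with probability at least $3/4$.

1. $|h(y)-n\mu|\le16\sqrt n$ for every unit vector $y$.
2. $\|G\|\le Cn/p$.
3. For a given $1\le m\le n$ with $p\ge Cm\log(en/m)$, every principal submatrix of $G$ of order at most $m$ is within $1/4$ of the identity in operator norm.

For the first, the symmetrization and contraction inequalities [16, Lemma 6.3 and Theorem 4.12] bound the expected maximal deviation by $4\,\mathbb E\|\sum_i\pm f_i\|\le4\sqrt n$, and Markov's inequality applies. The other two are the standard norm and restricted isometry estimates [21, Theorems 5.39 and 5.65].

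Fix an outcome with all three properties. The matrix $G$ is feasible in (3), and

$$\frac R{R_-}\le1+C\sqrt{\frac pn},\qquad\frac{pR^2}{n^2}\le\frac2\pi+C\Big(\frac1p+\sqrt{\frac pn}\Big),\qquad\langle Q,G\rangle\le-\frac{n^2}p.\tag{15}$$

The last inequality holds because $G$ has trace $n$ and rank at most $p$.

The next lemma applies even when the low rank part is indefinite.

**Lemma 7** *Let $Q=-F^TF$ with $F\in\mathbb R^{p\times n}$, and suppose $\ell=p-3k\ge1$. Every symmetric $P$ of rank at most $k$ satisfies*

$$\gamma(P)+d(Q-P)\le-\frac\pi2\,\frac{\ell}{\ell+2}\,R_-^2.$$

*Proof* Let $W=\operatorname{Diag}(w)$ satisfy $W-F^TF\succeq P$. By (3) it suffices to bound $\gamma(P)-\sum_iw_i$. After an arbitrarily small increase of $w$, no $w_i$ is zero. The matrix $P$ is negative definite on the coordinates with $w_i<0$, so there are at most $k$ of them.

Choose a vertex $\bar x$ of the polytope

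$$\{x\in[-1,1]^n:\ Px=0,\ x_i=0\text{ whenever }w_i<0\}.$$

The set $J=\{i:|\bar x_i|<1\}$ has at most $2k$ elements, and $w_i>0$ outside $J$. Round the coordinates independently to signs with means $\bar x_i$. Since $P_{ii}\le w_i$ and $w_i\bar x_i^2\ge0$,

$$\gamma(P)\le\sum_{i\in J}P_{ii}(1-\bar x_i^2)\le\sum_{i\in J}w_i.$$

It remains to bound $\sum_{i\notin J}w_i$ from below.

There is a subspace $U\subseteq\mathbb R^p$ of dimension $\ell$ on which $PW^{-1}F^Ty=0$ and $f_i^Ty=0$ for all $i\in J$. Put $\Gamma=FW^{-1}F^T$. For $y\in U$, test $W-F^TF\succeq P$ on the vector $W^{-1}F^Ty$. This gives $\|\Gamma y\|^2\le y^T\Gamma y$, and therefore

$$\sum_{i\notin J}\frac{(f_i^Ty)^2}{w_i}=y^T\Gamma y\le\|y\|^2.$$

For a standard Gaussian vector $y$ in $U$, Cauchy–Schwarz now yields

$$R_-\,\mathbb E\|y\|\le\mathbb Eh(y)=\sqrt{\frac2\pi}\sum_{i\notin J}\sqrt{\mathbb E(f_i^Ty)^2}\le\sqrt{\frac{2\ell}\pi\sum_{i\notin J}w_i}.$$

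The lemma follows from (14). □

**Theorem 5** *There are absolute constants $c,C>0$ such that, for all $n\ge1$ and $0\le k\le n$,*

$$\frac2\pi+c\Big(n^{-1/3}+\sqrt{k/n}\Big)\le\rho(n,k)\le\frac2\pi+C\Big(n^{-1/3}+\sqrt{k/n}\Big).$$

*The same estimates hold if $\beta_k$ is defined with all symmetric matrices $P$ of rank at most $k$.*

*Proof* The first inequality follows from Theorem 3. For the second, put $\ell=\lceil n^{1/3}\rceil$ and $p=3k+\ell$. If $p>n/10^4$, the right side exceeds $1$ for large $C$. Otherwise, Lemma 7 shows that the ratio for Example 1 is at most

$$\frac2\pi\Big(1+\frac2\ell\Big)\Big(\frac R{R_-}\Big)^2.$$

Now apply (15). □

We next allow the tail to be split repeatedly. Define

$$\beta_k^\infty(Q)=\sup\Big\{\sum_j\gamma(P_j)+d\Big(Q-\sum_jP_j\Big)\Big\},$$

where the supremum is over all finite families of matrices $P_j\preceq0$ of rank at most $k$. Let $\rho^\infty(n,k)$ be the corresponding worst case ratio.

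Consider any linear inequality in $X$ that involves at most $k$ indices and is valid for all matrices $xx^T$. A diagonal shift on those indices makes its matrix negative semidefinite of rank at most $k$. By duality, $\beta_k^\infty$ is therefore at least as strong as the semidefinite relaxation with all such inequalities added.

**Lemma 8** *Let $k\ge1$, and let $G=F^TF$ have unit diagonal. Suppose that every principal submatrix of $G$ of order at most $15k$ is within $1/4$ of the identity in operator norm. Then $\gamma(P)\le\langle P,G\rangle$ for every $P\preceq0$ of rank at most $k$.*

*Proof* Let $\Pi$ be the orthogonal projection onto $F(\operatorname{range}P)$, and put $Y=F^T\Pi F$. Then $0\preceq Y\preceq G$, $\operatorname{rank}Y\le k$ and $\langle P,Y\rangle=\langle P,G\rangle$. It suffices to construct a random sign vector with $\mathbb Exx^T\succeq Y$.

Let $J=\{i:Y_{ii}>1/12\}$ and let $K$ be its complement. A principal submatrix of $Y$ of order $15k$ has trace at most $5k/4$, so $|J|<15k$. With square brackets denoting entrywise application of a function, define

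$$\Sigma=\begin{pmatrix}\sin[\frac\pi2G_{JJ}]&\sin[\frac\pi2Y_{JK}]\\ \sin[\frac\pi2Y_{KJ}]&\sinh[\pi^2Y_{KK}]+D\end{pmatrix}.$$

Here $D$ is the diagonal matrix that makes every $\Sigma_{ii}$ equal to $1$. It is nonnegative because $\sinh(\pi^2/12)<1$.

We check that $\Sigma\succeq0$, using Krivine's argument [15]. Scale the rows and columns of $Y$ in $J$ by $1/2$ and those in $K$ by $\pi$. The entrywise power of order $2r+1$ of the resulting matrix is positive semidefinite. It remains so when its off-diagonal blocks are multiplied by $(-1)^r$. Dividing by $(2r+1)!$ and summing over $r$ gives

$$\begin{pmatrix}\sinh[\frac14Y_{JJ}]&\sin[\frac\pi2Y_{JK}]\\ \sin[\frac\pi2Y_{KJ}]&\sinh[\pi^2Y_{KK}]\end{pmatrix}\succeq0.$$

The operator norm is submultiplicative for entrywise products, so

$$\sin[\tfrac\pi2G_{JJ}]\succeq\big(1-\sinh\tfrac\pi8\big)I\succeq\big(\sinh\tfrac5{16}\big)I\succeq\sinh[\tfrac14Y_{JJ}].$$

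Hence $\Sigma\succeq0$.

Let $x$ be the sign vector of a sample from $N(0,\Sigma)$. Then $X=\mathbb Exx^T=\frac2\pi\arcsin[\Sigma]$, so $X_{JJ}=G_{JJ}\succeq Y_{JJ}$ and $X_{JK}=Y_{JK}$. The series of $\arcsin$ and $\sinh$ have nonnegative coefficients, so $X_{KK}\succeq\frac2\pi\Sigma_{KK}\succeq Y_{KK}$. Thus $X\succeq Y$. □

**Theorem 6** *For $1\le k\le n$,*

$$\rho(n,k)\le\rho^\infty(n,k)\le\frac2\pi+C\Big(n^{-1/3}+\sqrt{\frac{k\log(en/k)}n}\Big).$$

*Proof* The first inequality is immediate. For the second, take $p=\lceil C'k\log(en/k)+n^{1/3}\rceil$ with a large constant $C'$. As before, we may assume $p\le n/10^4$. Example 1 with $m=15k$ satisfies the hypothesis of Lemma 8. Hence every admissible family obeys

$$\sum_j\gamma(P_j)+d\Big(Q-\sum_jP_j\Big)\le\sum_j\langle P_j,G\rangle+\Big\langle Q-\sum_jP_j,G\Big\rangle=\langle Q,G\rangle.$$

The conclusion follows from (15). □

Finally, consider the eigenvector splitting. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $Q$, with orthonormal eigenvectors $q_i$. The bound of [17] is

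$$\gamma(P_k)+d(Q-P_k),\qquad P_k=\sum_{i=1}^k(\lambda_i-\lambda_{k+1})q_iq_i^T.\tag{16}$$

**Theorem 7** *For every $0\le k<n$ there is a nonzero $Q\preceq0$ for which the ratio of $\gamma(Q)$ to the bound (16) is at most $2/\pi+C(n^{-1/3}+k/n)$.*

*Proof* We may assume that $k\le n/2$ and that $n$ is large. Take $G$ from Example 1 with $n'=n-k$ columns and $p=\lceil n^{1/3}\rceil$. Let $\lambda=\|G\|\le Cn'/p$ and $Q=-(G\oplus\lambda I_k)$. The smallest eigenvalue of $Q$ has multiplicity at least $k+1$. Thus $P_k=0$, and (16) equals $d(Q)\le-n'^2/p$. Since $\gamma(Q)=-(R^2+k\lambda)$, the claim follows from (15). □

A preliminary shift by an optimal semidefinite diagonal, as proposed in [11], does not help on this instance. The shifted matrix has nullity at least $k+1$, so $P_k$ is again zero.

## 7 Conclusions

For concave binary quadratic programming, the best combination of one exact problem of rank $k$ with a semidefinite tail has worst case ratio $2/\pi+\Theta(n^{-1/3}+\sqrt{k/n})$. This order is attained by a splitting built from the nearly optimal semidefinite solutions. Eigenvectors do not attain it when $n^{1/3}\ll k\ll n$, and repeated splitting into concave parts improves the gain by at most the square root of a logarithm. The same dichotomy gives a randomized $(2/\pi+\varepsilon)$-approximation in time $2^{O(\varepsilon^3n)}n^{O(1)}$.

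The constants in the gains are very small, and the rounding of Sect. 3 has a polynomial running time of high degree, so we make no claim of practical efficiency. We have not shown that the exponent $3$ in Theorem 4 is optimal, nor decided whether the logarithm in Theorem 6 is necessary.

## References

1. Allemand, K., Fukuda, K., Liebling, T.M., Steiner, E.: A polynomial case of unconstrained zero-one quadratic optimization. Math. Program. **91**, 49–52 (2001)
2. Alon, N., Naor, A.: Approximating the cut-norm via Grothendieck's inequality. SIAM J. Comput. **35**, 787–803 (2006)
3. Anderson, P., Hopkins, S.B., Rajaraman, A., Steurer, D.: Faster MAX-CUT on bounded threshold rank graphs. arXiv:2511.11499 (2025)
4. Briët, J., de Oliveira Filho, F.M., Vallentin, F.: The positive semidefinite Grothendieck problem with rank constraint. In: ICALP 2010, LNCS 6198, pp. 31–42. Springer (2010)
5. Briët, J., Regev, O., Saket, R.: Tight hardness of the non-commutative Grothendieck problem. arXiv:1412.4413 (2014)
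6. Ferrez, J.A., Fukuda, K., Liebling, T.M.: Solving the fixed rank convex quadratic maximization in binary variables by a parallel zonotope construction algorithm. Eur. J. Oper. Res. **166**, 35–50 (2005)
7. Frostig, R., Wang, S.I.: A sub-constant improvement in approximating the positive semidefinite Grothendieck problem. arXiv:1408.2270 (2014)
8. Gordon, Y.: Some inequalities for Gaussian processes and applications. Israel J. Math. **50**, 265–289 (1985)
9. Guruswami, V., Sinop, A.K.: Lasserre hierarchy, higher eigenvalues, and approximation schemes for quadratic integer programming with PSD objectives. arXiv:1104.4746 (2011)
10. Haagerup, U., Pisier, G.: Bounded linear operators between C\*-algebras. Duke Math. J. **71**, 889–925 (1993)
11. Halikias, G.D., Jaimoukha, I.M., Malik, U., Gungah, S.K.: New bounds on the unconstrained quadratic integer programming problem. J. Glob. Optim. **39**, 543–554 (2007)
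12. Hildebrand, R.: Improving the constant in Nesterov's π/2-theorem. arXiv:2106.11290 (2021)
13. Janson, S.: Gaussian Hilbert Spaces. Cambridge University Press, Cambridge (1997)
14. Khot, S., Naor, A.: Linear equations modulo 2 and the $L_1$ diameter of convex bodies. SIAM J. Comput. **38**, 1448–1463 (2008)
15. Krivine, J.-L.: Constantes de Grothendieck et fonctions de type positif sur les sphères. Adv. Math. **31**, 16–30 (1979)
16. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer, Berlin (1991)
17. Lu, C., Wang, Z., Xing, W.: An improved lower bound and approximation algorithm for binary constrained quadratic programming problem. J. Glob. Optim. **48**, 497–508 (2010)
18. Malik, U., Jaimoukha, I.M., Halikias, G.D., Gungah, S.K.: On the gap between the quadratic integer programming problem and its semidefinite relaxation. Math. Program. **107**, 505–515 (2006)
19. Nesterov, Yu.: Semidefinite relaxation and nonconvex quadratic optimization. Optim. Methods Softw. **9**, 141–160 (1998)
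20. Subag, E.: Following the ground states of full-RSB spherical spin glasses. Commun. Pure Appl. Math. **74**, 1021–1044 (2021)
21. Vershynin, R.: Introduction to the non-asymptotic analysis of random matrices. In: Eldar, Y.C., Kutyniok, G. (eds.) Compressed Sensing, pp. 210–268. Cambridge University Press, Cambridge (2012)
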